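# A 0.855-Approximation Algorithm for MAX SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic polynomial-time .855-approximation algorithm for weighted MAX SAT with clauses of arbitrary length. The guarantee depends on no conjecture. Asano and Williamson proved a guarantee of .7846, and obtained .8331 under a conjecture of Zwick. The best published proof gives 5/6, and a guarantee of .8434 has been conjectured. Our algorithm applies a single Gaussian rounding rule to a semidefinite relaxation. The analysis reduces an arbitrary local distribution on a clause to a probability vector on its literals, and ends with finitely many explicit numerical inequalities.

## 1 Introduction

An instance of MAX SAT consists of boolean variables $x_1,\dots,x_n$ and a set $\mathcal C$ of clauses. Each clause $C$ is a disjunction of literals on distinct variables and has a nonnegative rational weight $\mathrm{wt}(C)$. The value of a truth assignment is the total weight of the clauses it satisfies, and OPT denotes the largest value. An algorithm has *performance guarantee* $\alpha$ if it always reaches $\alpha\cdot\mathrm{OPT}$.

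Johnson [13] obtained the guarantee 1/2. Yannakakis [21] and Goemans and Williamson [10] reached 3/4, and semidefinite programming first passed 3/4 in [11]. Asano and Williamson [2] combined a sharper analysis of LP rounding with algorithms for short clauses to prove .7846. Assuming a conjecture of Zwick [22], they obtained .8331. Both numbers were raised by Asano [1] and by Avidor, Berkovitch and Zwick [3]. Recently Deng [7] proved 5/6.

On the negative side, no guarantee above 7/8 is possible unless $P=NP$ [12]. Brakensiek, Huang, Potechin and Zwick [5] rule out .8734 assuming also the Unique Games Conjecture. Figure 1 collects the algorithmic results.

| Source | Proved | Conjectural |
|---|---|---|
| Yannakakis [21], Goemans–Williamson [10] | .75 | |
| Goemans–Williamson [11] | .7584 | |
| Asano–Williamson [2] | .7846 | .8331 |
| Asano [1] | .7877 | .8353 |
| Avidor–Berkovitch–Zwick [3] | .7968 | .8434 |
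| Deng [7] | .8333 | |
| this paper | **.855** | |

*Figure 1: Performance guarantees for MAX SAT.*

We prove the guarantee .855. This exceeds every entry of Figure 1, including the conjectural ones, and closes more than half of the gap between 5/6 and .8734.

The ingredients of the algorithm are known. The relaxation is the basic semidefinite program of Raghavendra [18], with long clauses truncated. The rounding combines the thresholds of Lewin, Livnat and Zwick [15] with independent noise, as in outward rotations [22] and RPR² rounding [9]. Rules of this kind lie behind the conjectural bound of [3]. The obstacle has been their analysis: a clause fails with a Gaussian orthant probability, which must be bounded for all clause lengths and all configurations of vectors.

We bound it in three steps.

1. A worst configuration satisfies the clause with local probability one and has laminar support.
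2. We split its covariance into two parts. One is handled by exponential tilting, in the form used by Botev [4], and the other by Ehrhard's inequality [8].
3. A determinant inequality replaces the laminar family by a partition.

What remains is a finite list of evaluations of explicit functions, specified in the text and in Appendix A. They were computed from tabulated values of the normal distribution and have not been machine-certified.

Section 2 proves the bound for a single clause. Section 3 gives the relaxation, the algorithm and its derandomization.

## 2 The Failure Probability of a Clause

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\lambda=\varphi/\Phi$. Throughout,
$$c=7.2,\qquad \beta=1.195,\qquad t_0=1.0582,\qquad \alpha=\Phi(t_0)=.85501\ldots$$

Let $\mu$ be a probability distribution on the subsets of $[k]$. A subset represents the true literals of a clause. Let $y$ and $\Sigma$ be the mean and covariance of its indicator vector, and let $z=1-\mu(\emptyset)$. Define
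$$b_j=\beta(1-2y_j),\qquad R=I+c\Sigma,\qquad F(\mu)=\Pr[Z_1>0,\dots,Z_k>0]\ \text{ for } Z\sim N(b,R).$$
In Section 3, $F(\mu)$ will be the probability that the rounding falsifies all $k$ literals.

**Theorem 2.1** For every $k\ge1$ and every $\mu$, we have $F(\mu)\le1-\alpha z$. If $k\ge30$, then $F(\mu)\le1-\alpha$.

We first prove a general Gaussian bound, which settles $k\ge30$. We then describe a smallest counterexample and show that none exists.

For $u>0$, let $\tau$ solve $\lambda(\tau)=u$, and put
$$\Gamma(u)=\max_t\,(\log\Phi(t)-ut)=\log\Phi(\tau)-u\tau,\qquad \gamma(u)=\Gamma(u)-\tfrac12u^2,\qquad \eta(u)=u(u+\tau).$$

**Lemma 2.2**

1. The function $\eta$ is increasing, $0<\eta<1$, $\Gamma''=1/\eta$ and $u\gamma'=-\eta$. Thus $\gamma$ is decreasing, convex in $u$, and concave in $\log u$.
2. Let $\varepsilon=u\eta'/\eta$. Then $\varepsilon<1$, and $\varepsilon\le2/3$ for $u\ge.22$. In that range $\gamma$ is convex in $u^{2/3}$.

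**Proof:** We have $\eta=-\lambda'(\tau)$. Sampford [19] showed that $\lambda$ is convex and $-1<\lambda'<0$. Part 1 follows by differentiation.

For Part 2, let $X$ be $N(\tau,1)$ conditioned to be positive. Its mean $r=u+\tau$ increases with $\tau$, and its variance is $1-\eta$. Differentiation gives $\varepsilon=1-\mathrm{Var}(X/r)$.

The density of $X/r$ is proportional to $\exp(\tau rx-r^2x^2/2)$. When $\tau$ increases, the ratio of the new density to the old is log-concave, and the mean remains 1. The difference of the densities therefore has sign pattern $-,+,-$, so the variance falls. Hence $\varepsilon$ decreases in $u$. Finally, $\tau=1.2$ gives $u<.22$ and $\varepsilon<.66$. □

For $0<\kappa<1$, let
$$K(\kappa)=\frac{t_0^2}{2\kappa}+\max_{u>0}\Big(\frac\kappa2u^2-\Gamma(u)\Big).$$

**Lemma 2.3** Let $Z\sim N(b,M+M')$ with $M\succ0$ and $M'\succeq0$. Let $N_1,\dots,N_k$ be the diagonal entries of the Cholesky factor of $M$, and let $\theta$ be a positive vector. If
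$$\sum_j\gamma(\theta_jN_j)+\theta\cdot b+\tfrac12\theta^TM\theta+\tfrac\kappa2\theta^TM'\theta+K(\kappa)\le0,\tag{1}$$
then $\Pr[Z>0]\le1-\alpha$.

**Proof:** Let $f(x)=\Pr[N(x,M)>0]$. Exponential tilting gives
$$f(x)=e^{\theta\cdot x+\theta^TM\theta/2}\;\mathbb E\prod_j\mathbf 1[Y_j>0]\,e^{-\theta_jY_j},\qquad Y\sim N(x+M\theta,M).$$
Given the earlier coordinates, $Y_j$ is normal with variance $N_j^2$. With $u=\theta_jN_j$, its factor has conditional mean $\Phi(t)e^{-ut-u^2/2}\le e^{\gamma(u)}$ for some $t$. Integrating from the last coordinate to the first gives
$$\log f(x)-\theta\cdot x\le Q:=\tfrac12\theta^TM\theta+\sum_j\gamma(\theta_jN_j).$$
Since this holds for every positive $\theta$, the left side attains its maximum at some $x^*$.

Ehrhard's inequality [8] states that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets. Hence $\Phi^{-1}\circ f$ is concave. Its gradient at $x^*$ is $\theta/u$, where $u=\lambda(\Phi^{-1}(f(x^*)))$. The tangent plane at $x^*$ gives
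$$f(x)\le\Phi\big((Q-\Gamma(u)+\theta\cdot x)/u\big).$$
Average over $x\sim N(b,M')$ and put $\sigma^2=u^2+\theta^TM'\theta$. Then
$$\Pr[Z>0]\le\Phi\big((Q-\Gamma(u)+\theta\cdot b)/\sigma\big).$$
By (1), the numerator is at most $-\kappa\sigma^2/2-t_0^2/(2\kappa)\le-t_0\sigma$. □

**Proof of Theorem 2.1 for $k\ge30$:** Deleting literals only increases $F$, so let $k=30$. Take $M=I$, $M'=c\Sigma$, $\theta_j=.1$ and $\kappa=.35$. The random variable $\sum_{j\in S}\theta_j$ lies in $[0,3]$. If its mean is $t$, its variance is at most $t(3-t)$. The left side of (1) is therefore at most
$$30\,\Gamma(.1)+\max_t\big(3\beta-2\beta t+1.26\,t(3-t)\big)+K(.35)<-6.46+3.97+2.44<0.\qquad\square$$

Suppose from now on that the theorem is false. Choose $k$ as small as possible, so $k\le29$, and then choose $\mu$ to maximize $F+\alpha z$. A family of sets is *laminar* if any two members are disjoint or nested.

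**Lemma 2.4** We have $k\ge3$ and $z=1$. The support of $\mu$ is laminar and contains every singleton.

**Proof:** Subscripts on $F$ denote derivatives with respect to $b$. With $x\sim N(b,c\Sigma)$ we have $F=\mathbb E\prod_j\Phi(x_j)$. Plackett's identity [17] states that $\partial F/\partial R_{ij}=F_{ij}$ for $i\ne j$, and $\partial F/\partial R_{jj}=F_{jj}/2$. Note that $F_{ij}>0$ for $i\neq j$.

The derivative $F_j$ is the density of $Z_j$ at 0 times
$$P_j=\Pr[Z_i>0\text{ for all } i\ne j\mid Z_j=0].$$
This implies $\sum_iR_{ij}F_{ij}=-b_jF_j$. Consequently, moving mass from a set $S\not\ni j$ to $S\cup\{j\}$ changes $F$ at the rate
$$-\frac{2\beta(1+c/4)}{R_{jj}}F_j+c\sum_{i\ne j}\Big(\mathbf 1_S(i)-y_i-\big(\tfrac12-y_j\big)\frac{R_{ij}}{R_{jj}}\Big)F_{ij}.\tag{2}$$

*Step 1: $k\ne1$.* For one literal, $1-F$ equals $p(y)=\Phi(t)$, where $t=\beta(2y-1)/\sqrt r$ and $r=1+cy(1-y)\in[1,2.8]$. We have
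$$\frac{t^2}2=\frac{\beta^2}{3.6}\Big(\frac{2.8}r-1\Big),\qquad p'(y)=5.6\,\beta\,r^{-3/2}\varphi(t).\tag{3}$$
Thus $p'$ decreases in $r$, so $p$ is concave on $[0,\frac12]$ and convex on $[\frac12,1]$. On the first interval, $p(y)\ge.115+.77y\ge y$. On the second, $p(y)\ge\alpha y$ follows from
$$p'(.858)<\alpha<p'(.859)<.857,\qquad p(.859)>.7346.$$

Maximizing over $r$ gives two further bounds:
$$p'(y)\le1.62/r,\qquad \mathbb E\,\varphi(x_j)^2=\frac{\exp(-b_j^2/(2R_{jj}-1))}{2\pi\sqrt{2R_{jj}-1}}\le.0752.$$
By Cauchy–Schwarz, $F_{ij}\le.0752$ for $i\ne j$.

*Step 2: the support.* If $\mu(\{j\})=0$, deleting $j$ preserves $z$ and gives a smaller counterexample. If two sets $S,T$ of the support cross, move equal mass from them to $S\cap T$ and $S\cup T$. This preserves $y$ and $z$, raises some covariances and lowers none, so it raises $F$.

*Step 3: $z=1$.* Suppose $\mu(\emptyset)>0$. Assume first that the support contains a set $S$ of size $n\ge2$. Remove mass from $S$ at rate 1 and from $\emptyset$ at rate $n-1$, and add it to each singleton of $S$ at rate 1. This preserves $y$. It raises $F+\alpha z$ provided that
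$$\frac1{n-1}\sum_{i<j\in S}F_{ij}<\frac\alpha c=.11875\ldots\tag{4}$$
For $n\le3$ the left side is at most $1.5\times.0752$.

For $n\ge4$, let $\Lambda=-\log\Phi$. Since $d\lambda/d\Lambda=x+\lambda(x)$ increases in $x$, the function $\lambda$ is concave in $\Lambda$. Its tangent at any $\tau$ gives $\lambda\le r_1(\Lambda+r_2)$, where $r_1=\tau+\lambda(\tau)$ and $r_2=\lambda(\tau)/r_1-\Lambda(\tau)$. The left side of (4) is therefore at most
$$\frac1{2n}\,\mathbb E\Big[\Big(\sum_{j\in S}\lambda(x_j)\Big)^2e^{-\sum_{j\in S}\Lambda(x_j)}\Big]\le\frac{2r_1^2}{n}\,e^{nr_2-2}.$$
This bound is convex in $n$. For $\tau=\frac12$ it is below $.1186$ at $n=4$ and $n=12$. For $\tau=1$ it is below $.07$ at $n=12$ and $n=29$. So (4) holds, a contradiction.

The support thus consists of $\emptyset$ and the singletons. Choose $j$ with $y:=y_j\le\frac12$. By the minimality of $k$, deleting $j$ raises $F$ by less than $\alpha y$. Since $R_{ij}\le0$ for $i\ne j$, it raises $F$ by at least $p(y)P_j$. Hence $P_j<\alpha y/p(y)$. By (2), moving mass from $\emptyset$ to $\{j\}$ lowers $F$ at the rate
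$$p'(y)P_j+c\,\frac{1+cy/2}{R_{jj}}\sum_{i\ne j}y_iF_{ij}<\frac{\alpha}{R_{jj}}\Big(\frac{1.62y}{.115+.77y}+.634(1-y)(1+3.6y)\Big).$$
The right side is below $\alpha$, because $.042-.7y+3.709y^2-3.787y^3>0$ on $[0,\frac12]$. So $F+\alpha z$ rises, again a contradiction.

*Step 4: $k\ne2$.* Let $\delta_1\ge\delta_2$ be the masses of the two singletons, and put $h=\delta_2(1+c\delta_1/2)/R_{22}\le\frac12$. By (2), moving mass from $\{1,2\}$ to $\{1\}$ raises $F$ at a rate of at least $2\beta F_2-chF_{12}$.

Given $Z_2=0$, the variable $Z_1$ has mean $\beta(2h-1)$ and variance
$$\sigma^2\ge1+c\delta_2(1-\delta_2)/R_{22}\ge1+1.25h.$$
By convexity, $\lambda(-x)\le.8+.75x$ on $[0,1.2]$. Therefore
$$\frac{hF_{12}}{F_2}=\frac h\sigma\,\lambda\Big(\frac{\beta(2h-1)}\sigma\Big)\le\frac{h(1.7-1.3h)}{1+1.25h}<.33<\frac{2\beta}c.$$
It follows that $\mu(\{1,2\})=0$.

The standardized coordinates now have means $\pm t$ and correlation $1/r-1$, with $t$ and $r$ as in (3). Integrating Plackett's identity from correlation $-1$ gives
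$$F\le\frac{\arccos(1-1/r)}{2\pi}\,e^{-t^2/2}.$$
The logarithm of this bound is concave in $1/r$. At $1/r=\frac12$ the bound is below $.1423$, and its logarithmic derivative lies in $(-.01,0)$. So $F<.143<1-\alpha$. □

We next compare part of $\mu$ with a distribution on singletons. Let $0\le\xi\le\mu$ agree with $\mu$ on the singletons, and let $s$ be its total mass.

Process the sets of the support in order of increasing size, starting with all loads zero. Give each set $S$ to its member of largest current load, breaking ties by index, and add $\xi(S)$ to that load. We call this member the *owner* of $S$. Let $\delta_j$ be the final load of $j$, and let $w_j=\delta_j/s$. The process has three properties.

- (a) A set of the support that lies in $S$ and contains the owner of $S$ has the same owner.
- (b) The other members of $S$ own only proper subsets of $S$. Their final loads are at most the owner's load just before $S$ is processed.
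- (c) The sorted list of loads depends continuously on $\xi$.

**Lemma 2.5** Let $\Sigma_\xi$ be the covariance matrix of $\xi/s$, and let $M=I+cs\Sigma_\xi$. Every principal minor of $M$ is at least the corresponding minor of $I+cs(\operatorname{diag}w-ww^T)$.

**Proof:** Expanding in powers of $c$, it suffices to prove, for every $J\subseteq[k]$, that
$$s\det\big((s\Sigma_\xi)_J\big)\ge\prod_{j\in J}\delta_j\sum_{l\notin J}\delta_l.\tag{5}$$
Indeed, the right side is the same quantity for the distribution on singletons.

By the Cauchy–Binet formula, the left side is a sum over families of $|J|+1$ sets. A family contributes the product of its masses times the squared determinant of the vectors $(1,\mathbf 1_{S\cap J})$. A nonzero determinant has square at least 1.

Fix $l\notin J$. Let $\delta_l^0$ be the mass of the sets owned by $l$ that miss $J$, and let $\delta_l^1=\delta_l-\delta_l^0$. Choose one set owned by $l$ that misses $J$, and one set $S_j$ owned by each $j\in J$. By (a), no chosen proper subset of $S_j$ contains $j$. The matrix is therefore triangular and nonsingular. These families contribute at least $\delta_l^0\prod_J\delta_j$.

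If $\delta_l^1>0$, let $S$ be the smallest set owned by $l$ that meets $J$. Choose $j\in S\cap J$ whose largest owned set is maximal under inclusion. In the families above, replace $S_j$ by a set $U\supseteq S$ owned by $l$.

No chosen $S_i\subsetneq U$ contains $j$. If $S_i\supseteq S$, this would contradict (a), and if $S_i\subsetneq S$, it would contradict the choice of $j$. So the matrix is again triangular and nonsingular. By (b), $\delta_j\le\delta_l^0$, so these families contribute at least $\delta_l^1\prod_J\delta_j$.

All the families counted are distinct. Summing over $l$ gives (5). □

Fix parameters $A,B>0$ and $\kappa\in(0,1)$, and put $a=\kappa c/2$ and $\ell_0=2\beta/c+A/2$. For a probability vector $w$, define
$$\theta_j=A+Bw_j,\qquad \Theta=kA+B,\qquad \bar\theta=\sum_jw_j\theta_j,\qquad d=\Theta-\bar\theta,$$
$$\Delta=\sum_j\Big(w_j-\frac1k\Big)^2,\qquad V=\sum_jw_j^3-\Big(\sum_jw_j^2\Big)^2.$$
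Thus $\bar\theta=\Theta/k+B\Delta$, and $V$ is the variance of $w_j$ when $j$ is drawn from $w$.

For $w_1\ge\dots\ge w_k$ and $s\in[0,1]$, the Cholesky diagonal of $I+cs(\operatorname{diag}w-ww^T)$ is given by
$$L_j^2=1+csw_j\Big(1-\frac{w_j}{T_{j-1}}\Big),\qquad T_r=\sum_{j\le r}\frac{w_j}{1+csw_j}+\sum_{j>r}w_j.$$
(We take $L_j=1$ if $w_j=0$.) Since $T_j\le T_{j-1}$ and $w_j+w_{j+1}\le T_{j-1}$, we have $L_1\ge\dots\ge L_k$. As a Schur complement, $L_j^2$ is concave in $s$ and concave in $w$. Define
$$P(w,s)=\sum_j\Big(\gamma(\theta_jL_j)+\tfrac12\theta_j^2\Big)+\beta\Theta-2\beta\bar\theta+\frac{cs}2B^2V,$$
$$H(w,s,m)=P(w,s)+K(\kappa)+sam^2+(1-s)\max_{\ell\in\{\ell_0,d\}}\big(a(\ell-m)^2-2\beta\ell\big).$$
Both are convex in $s$. Since $\Gamma''=1/\eta$ is decreasing, Taylor's theorem gives
$$P(w,0)\le P^*-\nu\Delta,\tag{6}$$
where $P^*=k\Gamma(\Theta/k)+\beta\Theta(1-2/k)$ and $\nu=2\beta B-B^2/(2\eta(A))$. In every application below, $\nu>0$.

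**Lemma 2.6** For the counterexample $\mu$ and any parameters $A,B,\kappa$, there are a sorted $w$ and an $s\in(0,1]$ such that $H(w,s,m)>0$ for all $m\ge0$.

**Proof:** For a set $S$ of the support, let $\ell(S)=\sum_{j\in S}\theta_j-\bar\theta$. We first choose $\xi$ so that, for $|S|\ge2$,
$$\xi(S)>0\ \Rightarrow\ \ell(S)\le\ell_0,\qquad\qquad \xi(S)<\mu(S)\ \Rightarrow\ \ell(S)\ge\ell_0.\tag{7}$$

Put
$$\tilde\ell(S)=A|S|+\frac Bs\sum_{T\subseteq S}\xi(T)-\bar\theta.$$
This is continuous in $\xi$ by (c). Map each $\xi(S)$ with $|S|\ge2$ to the point of $[0,\mu(S)]$ nearest to $\xi(S)+\ell_0-\tilde\ell(S)$. Brouwer's theorem gives a fixed point, which satisfies (7) with $\tilde\ell$ in place of $\ell$.

Since $\ell\ge\tilde\ell$, the second implication of (7) follows. For the first, let $T\supseteq S$ be maximal with $\xi(T)>0$. Then $\ell(S)\le\ell(T)=\tilde\ell(T)\le\ell_0$.

Relabel the literals so that $w$ is sorted. We apply Lemma 2.3 with $M=I+cs\Sigma_\xi$ and $M'=R-M$. The latter is positive semidefinite by the law of total covariance. Since $F>1-\alpha$, the left side of (1) is positive. It remains to bound it by $H$.

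By concavity in $\log u$,
$$\gamma(\theta_jN_j)\le\gamma(\theta_jL_j)-\eta(\theta_jL_j)\log(N_j/L_j).$$
The coefficients $\eta(\theta_jL_j)$ are nonincreasing in $j$. The partial sums of $\log(N_j/L_j)$ are nonnegative by Lemma 2.5. Summation by parts gives $\sum\gamma(\theta_jN_j)\le\sum\gamma(\theta_jL_j)$.

The next three terms of (1) sum to
$$\tfrac12\sum_j\theta_j^2+\beta\Theta-2\beta\bar\theta-2\beta\,\mathbb E_\mu\ell+\Big(\frac c2-a\Big)s\operatorname{Var}_{\xi/s}\ell+a\operatorname{Var}_\mu\ell.$$
Bound the two variances by second moments about 0 and about $m$, respectively. The terms involving $\ell$ are then at most
$$\sum_S\xi(S)\Big(\frac c2\ell(S)^2-(2\beta+2am)\ell(S)+am^2\Big)+\sum_S(\mu-\xi)(S)\Big(a(\ell(S)-m)^2-2\beta\ell(S)\Big).$$

Consider a set $S$ in the first sum with $|S|\ge2$ and owner $j$. Then $\ell(\{j\})\le\ell(S)-A$, so (7) gives $\ell(\{j\})+\ell(S)\le4\beta/c$. Replacing $\ell(S)$ by $\ell(\{j\})$ therefore does not decrease the summand. After these replacements the first sum equals $s(cB^2V/2+am^2)$.

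The second sum has total mass $1-s$, and in it $\ell_0\le\ell(S)\le d$. Convexity in $\ell$ finishes the proof. □

The next lemma excludes $k=3$.

**Lemma 2.7** Let $k=3$, $A=.32$, $B=.75$ and $\kappa=.6$. For all sorted $w$ and all $s$, there is an $m\ge0$ with $H(w,s,m)<0$.

**Proof:** Here $a=2.16$ and $.64\le d\le1.14$. Let $\bar d=\max(d,1)$ and $q=1-s$. If $m\le\bar d/6$, then $a(\ell_0+\bar d-2m)>2\beta$. The maximum in $H$ is then at most the value at $\ell=\bar d$.

*Case 1: $q\le1/6$.* Take $m=q\bar d$ and put $J(x)=aqsx^2-2\beta qx$. Then
$$H\le K(.6)+P(w,s)+J(\bar d),\qquad J(\bar d)=\max(J(d),J(1)).\tag{8}$$
Let $D(w)=6\big(P(w,\frac56)-P(w,1)\big)$. By convexity, $P(w,s)\le P(w,1)+qD(w)$. Maximizing over $q$ bounds the right side of (8) by
$$X(w)=K(.6)+P(w,1)+\frac{(a\bar d^2-2\beta\bar d+D(w))_+^2}{4a\bar d^2}.$$

The sorted vectors form a right triangle with vertices $(1,0,0)$, $(\frac12,\frac12,0)$ and $(\frac13,\frac13,\frac13)$. Divide each side into six equal parts to obtain 36 congruent triangles. Each has squared circumradius $1/216$. Table 1 bounds $X$ at their 28 vertices.

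To interpolate, fix $q$. The function $(\theta_jL_j)^{2/3}=\theta_j^{2/3}(L_j^2)^{1/3}$ is concave in $w$. Hence $\gamma(\theta_jL_j)$ is convex in $w$ by Lemma 2.2. Up to a constant, the remaining part of $P(w,s)+J(d)$ is
$$-\Big(Bs(2\beta+2.28aq)-\frac{B^2}2\Big)\Delta+\frac{cs}2B^2V+aqsB^2\Delta^2.$$
Along a unit vector $h$ with $\sum h_j=0$, the second derivative of $V$ is
$$6\sum_jw_jh_j^2-8(w\cdot h)^2-4\sum_jw_j^2\ \ge\ -\tfrac43-6\Delta.$$
So on a triangle where $\Delta\le\Delta_0$, adding $(2.89+6.08\Delta_0)\|w\|^2$ makes $P+J(d)$ convex. The same holds for $P+J(1)$. On that triangle, the right side of (8) thus exceeds the largest vertex value of $X$ by at most $(2.89+6.08\Delta_0)/216$.

Let $n_1$ be the largest value of $36w_1$ on the triangle. Its smallest value is $n_1-4$. Table 1 gives:

| $n_1$ | $\Delta_0$ | interpolation error below | vertex values at most |
|---|---|---|---|
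| $\le28$ | .297 | .022 | −.024 |
| 29, 30 | .389 | .025 | −.026 |
| $>30$ | .667 | .033 | −.036 |

In each case the right side of (8) is negative.

*Case 2: $q\ge1/6$.* Take $m=\bar d/6$. Then $H$ is convex in $s$ and is negative at $s=5/6$ by Case 1. At $s=0$, (6) with $P^*<-1.27$ gives
$$H\le-1.27+1.953+1.5\bar d^2-2.39\bar d<0.\qquad\square$$

For larger $k$ we use a bound that separates over the literals. Table 2 gives three choices of $(A,B)$, each with a constant $\zeta$ and a polynomial $\pi$.

**Lemma 2.8** For each row of Table 2 and for $s=1$,
$$\sum_j\gamma(\theta_jL_j)\le\sum_j\pi(w_j)-\zeta V.$$

**Proof:** Let $u(w)=(A+Bw)(1+cw)^{(1-w)/2}$ and $G(w)=\gamma(u(w))$. The function $u$ is log-concave, and $u(1)\ge u(\frac12)$ in every row. So $u$ increases on $[0,\frac12]$ and is at least $u(\frac12)$ on $[\frac12,1]$. Hence $\eta_j=\eta(u(w_j))$ is nonincreasing in $j$.

Put $Y_j=\log(1+cw_j)$ and $\eta_{k+1}=0$. Tangents in $\log u$ and summation by parts give
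$$\sum_j\gamma(\theta_jL_j)\le\sum_jG(w_j)-\frac12\sum_r(\eta_r-\eta_{r+1})\Big(\log T_r+\sum_{j\le r}w_jY_j\Big).\tag{9}$$
Let expectations refer to an index $j$ drawn from $w$. Since $T_r=\mathbb E\exp(-Y_j\mathbf 1_{j\le r})$, the last factor in (9) is nonnegative by Jensen's inequality. This gives $\zeta=0$.

For the first two rows we improve on Jensen's inequality. Let $\phi_j=-1.3(w_j-\sum_iw_i^2)$. Then $\mathbb E\phi=0$ and $\phi_j\ge-.325$, so $(1+\phi)\log(1+\phi)\le\phi+.566\phi^2$. Apply Jensen's inequality with the weights $w_j(1+\phi_j)$. The last factor in (9) is then at least
$$1.3\operatorname{Cov}(w_j,Y_j\mathbf 1_{j\le r})-.566\,(1.3)^2V.$$
The amount subtracted in (9) is thus at least
$$\tfrac12\big(1.3\operatorname{Cov}(w_j,\eta_jY_j)-.9566\,\eta_1V\big).$$

For $i<j$, the logarithmic mean inequality gives
$$\eta_iY_i-\eta_jY_j\ge\eta_i(Y_i-Y_j)\ge\frac{c\,\eta_i\,(w_i-w_j)}{1+c\min(w_i,\frac12)}.$$
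In these two rows, $\varepsilon\le\frac23$ and $(\log u)'\le\frac32\,c/(1+cw)$. Hence $\eta(u(w))/(1+cw)$ decreases on $[0,\frac12]$. Writing the covariance as a sum over pairs, we obtain
$$\operatorname{Cov}(w_j,\eta_jY_j)\ge\tfrac{7.2}{4.6}\,\eta\big(u(\tfrac12)\big)\,V.$$
In the first row, $\eta(u(\frac12))\ge.653$, and $u\le.929$ gives $\eta_1\le.678$. In the second, $\eta(u(\frac12))\ge.609$, and $u\le.8$ gives $\eta_1\le.638$. These bounds yield $\zeta=.34$ and $\zeta=.31$.

It remains to show $G\le\pi$ on $[0,1]$. Let $f=B/(A+Bw)$, and let $h$ be the derivative of $\frac{1-w}2\log(1+cw)$. Then
$$G''=\eta\,\big(f^2-h'-\varepsilon(f+h)^2\big).$$
Directly, $-h'\ge2h_+^2$ and $h\ge-1.06\ge-2f$. Hence $(f+h)^2\le(f+h_+)^2$, which is at most both $\frac32(f^2-h')$ and $2f^2-h'$.

So $G''\ge0$ wherever $u\ge.22$, which covers the first two rows. In the third row, $G''\ge-\eta(.22)(B/A)^2>-6.7$. Therefore $(\pi-G)''$ is at most $4.8$, $4$ and $9.4$ in the three rows. On a grid of step $1/20$, linear interpolation loses at most $.0015$, $.0013$ and $.003$. The grid minima of $\pi-G$ in Table 2 are larger. □

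**Proof of Theorem 2.1:** By Lemmas 2.4, 2.6 and 2.7, the counterexample has $4\le k\le29$. Take $A$ and $B$ from Table 2. Since $H$ is convex in $s$, Lemma 2.6 is contradicted if for each $w$ we find an $m\ge0$ with
$$P(w,1)+K(\kappa)+am^2<0,\tag{10}$$
$$P(w,0)+K(\kappa)+a(\ell-m)^2-2\beta\ell<0\qquad\text{for }\ell\in\{\ell_0,d\}.\tag{11}$$

*Case 1: $4\le k\le10$.* Let $e_j=w_j-1/k$, so that $V=\sum e_j^3+\Delta/k-\Delta^2$. For numbers with sum zero, the bounds of Wilkins [20] and Dalén [6] on sample skewness and kurtosis state that
$$\Big|\sum_je_j^3\Big|\le\frac{k-2}{\sqrt{k(k-1)}}\,\Delta^{3/2},\qquad \sum_je_j^4\le\frac{k^2-3k+3}{k(k-1)}\,\Delta^2.$$
Let $v=cB^2/2-\zeta$, and let $\pi_i$ be the $i$th Taylor coefficient of $\pi$ at $1/k$. Lemma 2.8 gives
$$P(w,1)\le q_0+q_1\Delta+q_2\Delta^{3/2}-q_3\Delta^2,$$
where
$$q_0=k\pi_0+\frac{\Theta^2}{2k}+\beta\Theta\Big(1-\frac2k\Big),\qquad q_1=\pi_2+\frac{B^2}2-2\beta B+\frac vk,$$
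$$q_2=\frac{|\pi_3+v|\,(k-2)}{\sqrt{k(k-1)}},\qquad q_3=v-\pi_4\,\frac{k^2-3k+3}{k(k-1)}.$$

Take $\kappa$ and $m=(m_0-m_1\Delta)_+$ from Table 3. The left side of (10) is now bounded by a piecewise quartic in $\sqrt\Delta$. Its nonzero critical points are roots of quadratics, and Table 3 bounds its maximum.

For (11), use (6) and $d=\Theta(1-1/k)-B\Delta$. Here $\nu\ge.94$ for $k=4$, and $\nu\ge.82$ otherwise. The resulting bound is convex in $\Delta$ on each side of $m_0/m_1$. It is therefore enough to evaluate it at $\Delta=0$, $m_0/m_1$ and $1$. Table 3 bounds these values as well.

*Case 2: $11\le k\le29$.* Let $r=\sum w_j^2$. Since $\sum w_j^3\le r^{3/2}$, Lemma 2.8 gives
$$P(w,1)\le-.0935k-1.2704+.25r+.63r^{3/2}-.9r^2\le-.0935k-1.147.$$
By (6), $P(w,0)\le k\Gamma(A+B/k)+\beta\Theta-2\beta A$. Also $\ell_0\le d\le\Theta-A$, so in (11) we may use $\ell\in\{\ell_0,\Theta-A\}$.

For $k\le20$, take $\kappa=.5$ and $m=(k-6)/20$. For $k\ge21$, take $\kappa=.35$ and $m=(k-10)/20$. On each range, the resulting bounds for (10) and (11) are convex in $k$. At the endpoints they are at most:

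| $k$ | 11 | 20 | 21 | 29 |
|---|---|---|---|---|
| (10) | −.008 | −.08 | −.28 | −.28 |
| (11) | −.02 | −.17 | −.7 | −.7 |

So there is no counterexample. □

## 3 The Approximation Algorithm

We now turn Theorem 2.1 into an algorithm.

### 3.1 The relaxation

For a clause $C$, let $C'$ consist of its first $\min(|C|,30)$ literals. The program has unit vectors $v_0,v_{x_1},\dots,v_{x_n}$, and we write $v_{\bar x}=-v_x$. For each clause it also has a probability distribution $\mu_C$ on the subsets $S$ of $C'$. Let $\sigma_l=1$ if $l\in S$, and $\sigma_l=-1$ otherwise. The program is
$$\begin{array}{lll}
\max&\sum_C\mathrm{wt}(C)\,z_C&\\[2pt]
\text{s.t.}&v_0\cdot v_l=\mathbb E_{\mu_C}\sigma_l,\quad v_l\cdot v_{l'}=\mathbb E_{\mu_C}\sigma_l\sigma_{l'}&\text{for all } C \text{ and } l,l'\in C',\\[2pt]
&z_C=1-\mu_C(\emptyset)&\text{if }|C|<30,\\[2pt]
&z_C=1&\text{if }|C|\ge30.
\end{array}$$

Each truth assignment gives a feasible solution of at least its own value, with $v_x=\pm v_0$ and point masses $\mu_C$. The number of variables per clause is a constant, though a large one. So this is a semidefinite program of polynomial size.

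### 3.2 The algorithm

Solve the relaxation, and let $v_x^\perp=v_x-(v_0\cdot v_x)v_0$. Draw a standard Gaussian vector $g$. Given $g$, set each variable $x$ true independently with probability
$$\Phi\Big(\beta\,v_0\cdot v_x+\tfrac{\sqrt c}2\,g\cdot v_x^\perp\Big).$$

### 3.3 Analysis

**Theorem 3.1** For every feasible solution of the relaxation, the rounding satisfies each clause $C$ with probability at least $\alpha z_C$, where $\alpha>.85501$. Moreover, weighted MAX SAT has a deterministic polynomial-time .855-approximation algorithm.

**Proof:** Let $\chi_x$ be independent standard normal variables, and let $\chi_{\bar x}=-\chi_x$. The rounding can be realized by making a literal $l$ false exactly when
$$Z_l=-\beta\,v_0\cdot v_l-\tfrac{\sqrt c}2\,g\cdot v_l^\perp-\chi_l>0.$$
By the constraints, $(Z_l)_{l\in C'}$ has mean $\beta(1-2y)$ and covariance $I+c\Sigma$, where $y$ and $\Sigma$ come from $\mu_C$. So $C'$ fails with probability $F(\mu_C)$, and Theorem 2.1 gives the first claim.

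We derandomize by conditional expectations, in the spirit of Mahajan and Ramesh [16]. Let $W$ be the total weight of the nonempty clauses, so that $\mathrm{OPT}\ge W/2$.

Fix the $n+1$ coordinates of $g$ one at a time. The conditional failure probability of $C'$ is a Gaussian orthant probability in dimension at most 30, whose covariance is bounded and at least $I$. Numerical integration computes it to inverse-polynomial accuracy in polynomial time. It is also Lipschitz in the next coordinate of $g$, with an absolute constant. For any fixed $\epsilon>0$, a search over a grid of polynomial size therefore fixes that coordinate at a loss of at most $\epsilon W/(n+1)$.

Once $g$ is fixed, the variables are independent, and we set them by the usual method of conditional probabilities.

The relaxation is strictly feasible: take orthonormal vectors and uniform distributions. So it can be solved and factored to the required accuracy in polynomial time. Keeping the total loss below $10^{-6}W$, we obtain an assignment of value at least
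$$(\alpha-2\cdot10^{-6})\,\mathrm{OPT}\ge.855\,\mathrm{OPT}.\qquad\square$$

Theorem 2.1 applies to local distributions of every length. It therefore also shows that the basic semidefinite relaxation of MAX SAT has integrality ratio at least .855. By [5] that ratio is below .8734, whereas 7/8 is attainable for clauses of length at most three [14, 23].

## Appendix

### A Numerical Values

The maximum defining $K(\kappa)$ is attained at $u=\lambda(\tau)$, where $\tau+\kappa\lambda(\tau)=0$.

| $\kappa$ | .6 | .5 | .45 | .4 | .35 |
|---|---|---|---|---|---|
| $K(\kappa)\le$ | 1.9524 | 2.054 | 2.143 | 2.267 | 2.438 |

**Table 1.** Lower bounds on $-1000\,X(w)$ at $w=(36-4i-3j,\ 2i+3j,\ 2i)/36$.

| $i\backslash j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| 0 | 180 | 103 | 47 | 26 | 25 | 27 | 25 |
| 1 | 88 | 44 | 31 | 34 | 37 | 35 | |
| 2 | 36 | 28 | 32 | 35 | 34 | | |
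| 3 | 27 | 29 | 32 | 31 | | | |
| 4 | 28 | 29 | 28 | | | | |
| 5 | 27 | 26 | | | | | |
| 6 | 24 | | | | | | |

**Table 2.** Parameters for Lemma 2.8. The last column is a lower bound on $\pi-G$ over $w=0,\frac1{20},\dots,1$.

| $k$ | $A$ | $B$ | $\zeta$ | $\pi(w)$ | grid minimum |
|---|---|---|---|---|---|
| 4 | .27 | .62 | .34 | $-.4766-2.07w+2.4w^2-1.27w^3+.34w^4$ | .0017 |
| 5–10 | .22 | .55 | .31 | $-.408-1.887w+2w^2-.87w^3+.18w^4$ | .002 |
| 11–29 | .11 | .5 | 0 | $-.231-1.66w+1.32w^2-.27w^3$ | .0035 |

**Table 3.** Values for $4\le k\le10$. The entries for $q_0,q_1,q_2$ and $P^*$ are upper bounds, and those for $q_3$ are lower bounds. The last two columns are upper bounds on the left sides of (10) and (11).

| $k$ | $\kappa$ | $m_0$ | $m_1$ | $q_0$ | $q_1$ | $q_2$ | $q_3$ | $P^*$ | (10) | (11) |
|---|---|---|---|---|---|---|---|---|---|---|
| 4 | .6 | .227 | .495 | −2.073 | .547 | .066 | .845 | −1.281 | −.003 | −.003 |
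| 5 | .6 | .241 | .44 | −2.105 | .514 | .036 | .662 | −1.318 | −.02 | −.005 |
| 6 | .5 | .252 | .44 | −2.243 | .562 | .022 | .653 | −1.411 | −.04 | −.009 |
| 7 | .45 | .292 | .44 | −2.378 | .598 | .010 | .646 | −1.513 | −.06 | −.009 |
| 8 | .4 | .319 | .44 | −2.510 | .625 | .001 | .640 | −1.621 | −.06 | −.01 |
| 9 | .4 | .418 | .44 | −2.640 | .647 | .010 | .636 | −1.732 | −.10 | −.01 |
| 10 | .35 | .422 | .44 | −2.768 | .665 | .017 | .633 | −1.845 | −.07 | −.01 |
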